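# A Short Proof of Global Convergence for Receding-Horizon Policy Search in Kalman Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Mowlavi, Benosman, and Başar proposed the receding-horizon policy gradient (RHPG) algorithm for learning the Kalman filter (KF). Their main theorem states that $\mathcal O(\log\epsilon^{-1})$ stages, each solved to accuracy $\mathcal O(\epsilon)$, produce a stable filter within $\epsilon$ of the KF. We give a short proof based on one observation: each stage is a least-squares fit to the exact Kalman predictor, so a single trial filter bounds its error. A forward induction then shows that the stage errors do not accumulate. The proof needs neither a perturbed Riccati recursion nor a contraction theorem for the Riccati map. It allows unstable or singular dynamics, any positive definite initial covariance, and unrelated errors in the two filter matrices. We also correct a constant in the original horizon formula.

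## 1 Introduction

Linear-quadratic problems have become the usual testing ground for the theory of policy gradient (PG) methods, beginning with the analysis of the linear-quadratic regulator (LQR) in [1]. Estimation is harder than state feedback because the policy has an internal state. For example, the global convergence result of [2] needs a regularizer, a stable plant, and a suitable initial filter.

The RHPG algorithm of [3], [4] instead learns the KF one time step at a time. Each step is an unconstrained quadratic program, so the question is what happens when these programs are solved inexactly. The answer is the main theorem of [4], stated in Sec. 3.3 of that paper.

The proof in [4], like those in [3] and in the LQR counterpart [5], compares exact and perturbed Riccati recursions and propagates tolerances backward in time. It loses a constant factor per stage. Neshaei Moghaddam, Olshevsky, and Gharesifard [6] pointed out, for LQR, that this loss affects the claimed rate. Their repair is the closest later work known to us. It reduces the accumulation to a factor linear in the horizon, using the nonexpansiveness of the Riccati map in a Riemannian metric [7].

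All of these arguments follow a single gain. In filtering, this means treating the learned pair $(F,B)$ as if $F=A-BC$. A model-free search does not preserve this relation. The mismatch $A-BC-F$ multiplies the state, which grows exponentially when $A$ is unstable.

This paper compares the estimates themselves rather than their covariances. We write the learned estimate as a near-identity matrix times the Kalman predictor, plus a small remainder. The next stage can undo the matrix, and the Kalman dynamics contract the remainder. This one induction replaces the whole perturbation analysis, and it handles the mismatch as well.

The tools are classical. They are orthogonal projection and innovations [8], [9], comparison with a fixed-gain filter [10], and the inverse error covariance as a Lyapunov weight [11]. The algorithm and its injected noise are due to [4]. We have not seen the induction elsewhere. The only filtering results we assume are the textbook facts in Sec. 2.

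Sec. 2 recalls the KF. Sec. 3 describes the algorithm and states the main theorem, and Sec. 4 gives the least-squares form of a stage. Sec. 5 contains examples that explain the constants, and Sec. 6 concludes. The proofs are in the appendix.

### 1.1 Notations

For a matrix $X$, we write $\|X\|$ for the spectral norm and $\rho(X)$ for the spectral radius. Inequalities between symmetric matrices refer to the semidefinite order. We write $[X\ Y]$ for horizontal stacking and $[X;Y]$ for vertical stacking. For a random vector $u$, we set $\|u\|_2:=(\mathbb E\,u^\top u)^{1/2}$.

## 2 Preliminaries

### 2.1 Infinite-Horizon Kalman Filtering

The plant is
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and $(C,A)$ observable. The vectors $x_0\sim\mathcal N(\bar x_0,X_0)$, $w_t\sim\mathcal N(0,W)$, and $v_t\sim\mathcal N(0,V)$ are mutually independent, and $X_0,W,V>0$.

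The filter algebraic Riccati equation then has a unique solution $\Sigma>0$ [10]. We write it as
$$L_*=A\Sigma C^\top(V+C\Sigma C^\top)^{-1},\quad F_*=A-L_*C,\quad \Sigma=F_*\Sigma F_*^\top+L_*VL_*^\top+W.\tag{2.1}$$
The policy to be learned is $\pi^*:=[F_*\ L_*]$.

Let $\kappa$ be the condition number of $\Sigma$. The induced norm $\|X\|_*:=\|\Sigma^{-1/2}X\Sigma^{1/2}\|$ agrees with $\|X\|$ up to a factor $\sqrt\kappa$. Since $F_*\Sigma F_*^\top<\Sigma$ by (2.1), we have
$$\gamma:=\|F_*\|_*<1.$$

### 2.2 Finite-Horizon Kalman Filtering

Starting from $\Sigma_0=X_0$, let $S_t=V+C\Sigma_tC^\top$ and
$$L_t=A\Sigma_tC^\top S_t^{-1},\quad F_t=A-L_tC,\quad \Sigma_{t+1}=F_t\Sigma_tF_t^\top+L_tVL_t^\top+W.\tag{2.2}$$
The time-varying KF is $\pi_t^*:=[F_t\ L_t]$. By [8], [10], the predictor $\xi_t:=\mathbb E[x_t\mid y_0,\dots,y_{t-1}]$ satisfies $\xi_0=\bar x_0$ and
$$\xi_{t+1}=F_t\xi_t+L_ty_t=A\xi_t+L_t\nu_t,\qquad \nu_t:=y_t-C\xi_t.\tag{2.3}$$
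The error $e_t:=x_t-\xi_t$ and the innovation $\nu_t$ have mean zero and are independent of $y_0,\dots,y_{t-1}$. Their covariances are $\Sigma_t$ and $S_t$.

## 3 Receding-Horizon Policy Gradient

### 3.1 Kalman Filtering and Dynamic Programming

The horizon is determined by how fast $\pi_t^*$ approaches $\pi^*$. Put
$$\omega:=\sqrt{1+\|C\|^2},\qquad \beta:=\max\big\{\lambda_{\max}(X_0-\Sigma),\ \lambda_{\max}(\Sigma X_0^{-1}\Sigma-\Sigma)\big\}\ge0.$$
When $X_0\ge\Sigma$, we have $\beta=\|X_0-\Sigma\|$.

**Theorem 1.** *For every $t\ge0$,*
$$\|\Sigma_t-\Sigma\|\le\kappa\beta\gamma^{2t},\qquad \|\pi_t^*-\pi^*\|\le c_0\gamma^{2t},\qquad c_0:=\frac{\omega\kappa\beta\,\|F_*\|\,\|C\|}{\lambda_{\min}(V)}.$$

This rate is known, and [12] derives it for arbitrary initial conditions from an exact solution formula. We give a direct proof in §A by running two filters on the same noise.

### 3.2 Algorithm Design

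RHPG [4] computes filters $\tilde\pi_0,\dots,\tilde\pi_{N-1}$ in order and returns the last one. At stage $h$, the earlier filters are frozen and define
$$\hat x_0=\bar x_0,\qquad z_t:=[\hat x_t;y_t],\qquad \hat x_{t+1}=\tilde\pi_tz_t\quad(t<h).$$
For this stage only, an independent vector $\theta\sim\mathcal N(0,\Theta)$ with $\Theta>0$ is added to both $x_h$ and $\hat x_h$. The stage cost is the total mean-square error up to time $h+1$. Only its last term depends on the current filter $\pi=[F\ B]$, so
$$\mathcal J_h(\pi)=\text{const}+\big\|x_{h+1}+A\theta-F(\hat x_h+\theta)-B(y_h+C\theta)\big\|_2^2.\tag{3.1}$$
Here $x_{h+1}$, $\hat x_h$, and $y_h$ denote the signals without the injection. Expectations are over a fresh trajectory, with the frozen filters treated as constants.

Let $\tilde\pi_h^*$ be the minimizer of (3.1) over all $F$ and $B$, which is unique by Theorem 3 below. The inner PG loop returns an approximation $\tilde\pi_h=[\tilde F_h\ \tilde B_h]$ of it.

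### 3.3 Bias of Model-Free Receding-Horizon Filtering

One plant constant measures how much of the state is lost in a step. Fix a matrix $H$ and a number $\mu$ such that
$$\|H\|\le\mu,\qquad \|(I-HA)x_t\|_2\le\mu\quad\text{for all }t\ge0.\tag{3.2}$$
For invertible $A$, take $H=A^{-1}$ and $\mu=\|A^{-1}\|$. For stable $A$, one can take $H=0$. Condition (3.2) is not an extra assumption. Lemma B.1 supplies such a pair for every plant, with $\mu$ polynomial in $\|A\|$, $\|x_0\|_2$, and $\|w_0\|_2$ in each fixed dimension.

**Theorem 2 (main theorem).** *There is a constant $c_1\ge1$, independent of $N$ and $\epsilon$ and polynomially bounded in the system parameters, with the following property. If*
$$\|\tilde\pi_h-\tilde\pi_h^*\|\le\delta\le1/c_1\qquad\text{for all }h<N,$$
*then*
$$\|\tilde\pi_h-\pi_h^*\|\le c_1\delta\qquad\text{for all }h<N.\tag{3.3}$$
*In particular, given $\epsilon>0$, choose*
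$$N\ge1+\frac12\cdot\frac{\log(2\sqrt\kappa\,c_0/\epsilon)}{\log(1/\gamma)},\qquad \delta=\frac{\min\{\epsilon,1\}}{2\sqrt\kappa\,c_1},\tag{3.4}$$
*where any $N\ge1$ is allowed if $c_0=0$. Then $\|\tilde\pi_{N-1}-\pi^*\|\le\epsilon$. If also $\epsilon<1-\|F_*\|_*$, then $\rho(\tilde F_{N-1})<1$.*

The proof is in §B, where $c_1$ is given explicitly. It is bounded by a polynomial of absolute degree in $n$, $m$, $\mu$, and the norms of $A$, $C$, $\Sigma$, $W^{-1}$, $V^{\pm1}$, $X_0^{\pm1}$, and $\Theta^{\pm1}$.

Theorem 2 has the hypotheses, the $\mathcal O(\epsilon)$ tolerance, the conclusion, and the stability threshold of the theorem in [4]. Bounding the two blocks of the stage error separately, as done there, changes $\delta$ by at most a factor $\sqrt2$. Two details differ.

1. *The horizon.* Inside the logarithm, (3.4) has $\sqrt\kappa\,\omega\beta$ where [4] has $\|X_0-\Sigma\|_*$. This shifts $N$ by an amount independent of $\epsilon$. Sec. 5 shows that the original constant is insufficient. The factor $\sqrt\kappa$ serves only to change norms in the stability claim; a similar factor appears in [6]. By (3.3), the accuracy claim holds for any $N$ with $\|\pi_{N-1}^*-\pi^*\|\le\epsilon/2$.
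2. *The weighted norm.* The norm printed in [4] is $\|\Sigma^{1/2}X\Sigma^{-1/2}\|$. We use the transposed version because that is the one for which (2.1) gives $\gamma<1$. Our proofs apply unchanged to the printed norm whenever it gives $\gamma<1$.

## 4 Optimization Landscape and Convergence

Define the residual of $\pi=[F\ B]$ against the exact predictor by
$$R_h(\pi):=(\pi z_h-\xi_{h+1})+(F+BC-A)\theta.\tag{4.1}$$

**Theorem 3.** *For any frozen filters $\tilde\pi_0,\dots,\tilde\pi_{h-1}$, we have $\mathcal J_h(\pi)=\mathrm{const}+\|R_h(\pi)\|_2^2$ and*
$$\|\pi-\pi_h^*\|\le c_2\|R_h(\pi)\|_2,\qquad c_2:=\omega\|V^{-1}\|^{1/2}+\|\Theta^{-1}\|^{1/2}.\tag{4.2}$$
*The quadratic $\mathcal J_h$ is strongly convex. Its minimizer $\tilde\pi_h^*$ also minimizes $\mathbb E[R_h(\pi)^\top MR_h(\pi)]$ for every $M>0$.*

The proof, in §C, uses only Sec. 2.2. The theorem lets us avoid computing $\tilde\pi_h^*$: one filter with a small residual is enough to show that $\tilde\pi_h^*$ is close to the KF.

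By strong convexity, gradient descent with a small enough stepsize reaches any stage tolerance from any initial point. Theorem 2 therefore gives global convergence of RHPG. The theorem applies equally to sampled gradients, on the event that every stage meets its tolerance. The number of samples a zeroth-order solver needs per stage is a separate question, which [4] refers to [5] and which we do not revisit.

## 5 Examples: The Role of the Constants

These examples are not used in the proofs.

**The horizon.** Take $A=2$, $C=V=1$, and $W=X_0=\tau$. As $\tau\to0$, we have $\Sigma\to3$, $L_*\to3/2$, and $\gamma\to1/2$. The horizon in [4] therefore stays bounded for fixed $\epsilon$. However, $\Sigma_t\le5^t\tau$, so $L_t\to0$ for each fixed $t$. Thus $\|X_0-\Sigma\|_*$ cannot replace $\beta$, even when all stages are solved exactly.

The factor $\omega$ accounts for the block $F$. Replacing $(C,V)$ by $(sC,s^2V)$ leaves $F_t-F_*$ unchanged, but divides the argument of the logarithm in [4] by $s$.

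**The tolerance.** The constant $\mu$ cannot be dropped from the parameter list. Let $n\ge3$ and let $u_1,\dots,u_n$ be the standard basis. Set $Au_i=2u_{i+1}$ for $i<n$, $Au_n=0$, $C=V=W=\Theta=I$, and $X_0=\Sigma$. Then $\Sigma$ is diagonal, with entries $\sigma_1=1$ and $\sigma_{i+1}=1+4\sigma_i/(1+\sigma_i)$. All the norms listed after Theorem 2 are at most $5$. Also, $F_*=A(I+\Sigma)^{-1}$ satisfies $\|F_*u_2\|=1/2$.

Take $N=n+2$. Solve every stage exactly, except that at stage $n$ we add $\delta u_2u_n^\top$ to $B$. The noise variable $u_1^\top w_0$ then enters $\hat x_{n+1}$ with coefficient $2^{n-1}\delta u_2$. It has been shifted out of $y_{n+1}$, $\xi_{n+1}$, and $\xi_{n+2}$. Hence
$$\|R_{n+1}([F\ B])\|_2\ge2^{n-1}\delta\|Fu_2\|,\qquad \|R_{n+1}([0\ A])\|_2=\|F_*\nu_{n+1}\|_2\le\sqrt{2n}.$$
By minimality, $\|\tilde F_{n+1}u_2\|\le2^{1-n}\sqrt{2n}/\delta$. The output can be within $1/4$ of $\pi^*$ only if $\delta\le2^{3-n}\sqrt{2n}$.

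## 6 Conclusion

Each RHPG stage is a least-squares fit to the exact Kalman predictor. Testing that fit with one trial filter shows that stage errors of size $\delta$ keep the learned filters within $\mathcal O(\delta)$ of the time-varying KF, uniformly in the horizon and without open-loop stability. The main theorem of [4] follows because the time-varying KF converges.

## A Proof of Theorem 1

The Kalman error obeys $e_{t+1}=F_te_t-L_tv_t+w_t$. Drive the stationary recursion with the same noise,
$$f_{t+1}=F_*f_t-L_*v_t+w_t,$$
starting from either $f_0=e_0$ or $f_0=\Sigma X_0^{-1}e_0$. In both cases (2.1) gives
$$\mathbb Ef_tf_t^\top-\Sigma=F_*^t\big(\mathbb Ef_0f_0^\top-\Sigma\big)(F_*^t)^\top\le\kappa\beta\gamma^{2t}I.\tag{A.1}$$

With the first choice, $f_t$ is the error of the fixed-gain filter started at $\bar x_0$. The conditional mean has the least error covariance, so $\Sigma_t-\Sigma\le\mathbb Ef_tf_t^\top-\Sigma$.

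With the second choice, $\mathbb Ee_0f_0^\top=\Sigma$. The definition of $L_*$ gives $L_*V=F_*\Sigma C^\top$. Therefore
$$(A-LC)\Sigma F_*^\top+LVL_*^\top+W$$
does not depend on $L$, and it equals $\Sigma$ at $L=L_*$. Taking $L=L_t$ shows inductively that $\mathbb Ee_tf_t^\top=\Sigma$ for all $t$. Expanding $\mathbb E(e_t-f_t)(e_t-f_t)^\top\ge0$ now gives $\Sigma-\Sigma_t\le\mathbb Ef_tf_t^\top-\Sigma$.

Together with (A.1), these two bounds prove $\|\Sigma_t-\Sigma\|\le\kappa\beta\gamma^{2t}$. The bound on the filters follows from
$$(L_t-L_*)S_t=F_*\Sigma_tC^\top-L_*V=F_*(\Sigma_t-\Sigma)C^\top$$
and $\pi_t^*-\pi^*=(L_t-L_*)[-C\ \ I]$. ∎

## B Proof of Theorem 2

### B.1 Two properties of the exact filter

Let
$$\underline\sigma:=\min\{\lambda_{\min}(W),\lambda_{\min}(X_0)\},\qquad \bar\sigma:=\|\Sigma\|+\kappa\beta,\qquad k:=\bar\sigma/\underline\sigma.$$
By (2.2) and Theorem 1, $\underline\sigma I\le\Sigma_t\le\bar\sigma I$. Hence $F_t\Sigma_tF_t^\top\le\Sigma_{t+1}-W\le(1-1/k)\Sigma_{t+1}$, and so $\|\Sigma_{t+1}^{-1/2}F_t\Sigma_t^{1/2}\|\le1-1/(2k)$. The norms $|u|_t:=\sqrt{\underline\sigma}\,\|\Sigma_t^{-1/2}u\|_2$ on random vectors therefore satisfy
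$$|u|_t\le\|u\|_2\le\sqrt k\,|u|_t,\qquad |F_tu|_{t+1}\le\Big(1-\frac1{2k}\Big)|u|_t.\tag{B.1}$$

Next, the input of the exact filter can be recovered from its output up to a bounded error. By (2.3),
$$\xi_t=H\xi_{t+1}+(I-HA)\xi_t-HL_t\nu_t,\qquad y_t=C\xi_t+\nu_t.$$
Conditional expectation does not increase $\|\cdot\|_2$, so (3.2) gives $\|(I-HA)\xi_t\|_2\le\mu$. Also, $L_t\nu_t$ has covariance $L_tS_tL_t^\top\le A\Sigma_tA^\top$. With $G:=[I;C]H$, we obtain
$$[\xi_t;y_t]=G\xi_{t+1}+b_t,\qquad \|G\|\le g,\quad\|b_t\|_2\le g,\tag{B.2}$$
where
$$g:=1+\|\theta\|_2+\omega\mu\big(1+\|A\|\sqrt{n\bar\sigma}\big)+\sqrt{m(\|V\|+\bar\sigma\|C\|^2)}.$$

### B.2 The induction

Set $K:=14k^{3/2}g^2$ and $c_1:=(1+c_2)K$, so that $K\delta\le1$. We claim that for every $h\le N$ there are a deterministic matrix $T_h$ and a random vector $r_h$ with
$$\hat x_h=T_h\xi_h+r_h,\qquad \|T_h-I\|\le2g\delta,\qquad |r_h|_h\le14kg^2\delta.\tag{B.3}$$
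At $h=0$, take $T_0=I$ and $r_0=0$. Suppose (B.3) holds at some $h<N$. Since $K\delta\le1$, we have $2g\delta\le1/2$, and
$$\|T_h\|\le2,\qquad\|T_h^{-1}-I\|\le4g\delta,\qquad\|r_h\|_2\le1,\qquad\|r_h+\theta\|_2\le g.$$

*The exact stage solution reduces the remainder.* Use the trial filter $[F_hT_h^{-1}\ \ L_h]$, which undoes $T_h$. By (2.3) and (4.1), its residual is
$$F_h\big(r_h+(T_h^{-1}-I)(r_h+\theta)\big).$$
By Theorem 3 with $M=\Sigma_{h+1}^{-1}$, the minimizer does at least as well in the norm $|\cdot|_{h+1}$. Thus (B.1) gives
$$|R_h(\tilde\pi_h^*)|_{h+1}\le\Big(1-\frac1{2k}\Big)(14k+4)g^2\delta\le(14k-3)g^2\delta.\tag{B.4}$$
The two terms in (4.1) are uncorrelated, so the same bound holds for $|\tilde\pi_h^*z_h-\xi_{h+1}|_{h+1}$.

*The optimization error preserves the form (B.3).* Let $\Delta:=\tilde\pi_h-\tilde\pi_h^*$ and $\Delta':=\Delta\,\mathrm{diag}(T_h,I)$, so that $\|\Delta'\|\le2\delta$. Since $\Delta z_h=\Delta'[\xi_h;y_h]+\Delta[r_h;0]$, equation (B.2) gives
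$$\hat x_{h+1}=\underbrace{(I+\Delta'G)}_{T_{h+1}}\xi_{h+1}+\underbrace{(\tilde\pi_h^*z_h-\xi_{h+1})+\Delta'b_h+\Delta[r_h;0]}_{r_{h+1}}.$$
Here $\|T_{h+1}-I\|\le2g\delta$ and
$$|r_{h+1}|_{h+1}\le(14k-3)g^2\delta+2g\delta+\delta\le14kg^2\delta.$$
This closes the induction.

Now (4.2), (B.1), and (B.4) give $\|\tilde\pi_h^*-\pi_h^*\|\le c_2K\delta$ for all $h<N$. Adding the stage error $\delta$ proves (3.3).

Finally, under (3.4), Theorem 1 and (3.3) give
$$\|\tilde\pi_{N-1}-\pi^*\|\le c_1\delta+c_0\gamma^{2(N-1)}\le\epsilon/\sqrt\kappa\le\epsilon.$$
It follows that $\rho(\tilde F_{N-1})\le\|\tilde F_{N-1}\|_*\le\gamma+\epsilon$, which is less than $1$ when $\epsilon<1-\gamma$. ∎

### B.3 The constant $\mu$ for a general plant

**Lemma B.1.** *Let $a:=1+2\|A\|$. Condition (3.2) holds for some $H$ with $\mu=2na^{2n}\max\{1,\|x_0\|_2,\|w_0\|_2\}$.*

*Proof.* Let $P:=\prod_\lambda(I-A/\lambda)$, where $\lambda$ runs over the eigenvalues of $A$ with $|\lambda|\ge1/2$, counted with multiplicity. Telescoping the product gives $P=I-HA$, where $H$ is a real polynomial in $A$ and $\|H\|\le2na^n$. Also, $\|P\|\le a^n$.

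By the Cayley–Hamilton theorem, the restriction of $A$ to the range of $P$ has only eigenvalues of modulus below $1/2$. Write its Schur form as $D+U$, with $D$ diagonal and $U$ strictly upper triangular. Then $\|D\|\le1/2$ and $\|U\|\le a/2$.

In the expansion of $(D+U)^j$, every product with $n$ or more factors $U$ vanishes. Grouping the remaining products by their number $i$ of factors $U$ gives
$$\sum_{j\ge0}\|A^jP\|\le\|P\|\sum_{i<n}2^{i+1}(a/2)^i\le2na^{2n}.$$
The claim follows from $Px_t=A^tPx_0+\sum_{j<t}A^jPw_{t-1-j}$. ∎

## C Proof of Theorem 3

The vector inside the norm in (3.1) equals $e_{h+1}-R_h(\pi)$. The residual is a function of $y_0,\dots,y_h$ and $\theta$, while $e_{h+1}$ has mean zero and is independent of these. Hence $\mathcal J_h(\pi)=\mathrm{const}+\|R_h(\pi)\|_2^2$.

Substituting (2.3) into (4.1) gives
$$R_h(\pi)=\big(F\hat x_h+(BC-A)\xi_h\big)+(B-L_h)\nu_h+(F+BC-A)\theta.$$
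The three terms are independent, and the last two have mean zero. Since $S_h\ge V$,
$$\|R_h(\pi)\|_2^2\ge\lambda_{\min}(V)\|B-L_h\|^2+\lambda_{\min}(\Theta)\|F+BC-A\|^2.$$
Inequality (4.2) follows from the identity
$$\pi-\pi_h^*=(B-L_h)[-C\ \ I]+[F+BC-A\ \ \ 0].$$
By (4.2), the quadratic $\mathcal J_h$ is coercive, and hence strongly convex.

For the last claim, write $R_h(\pi)=R_h(\tilde\pi_h^*)+(\pi-\tilde\pi_h^*)\zeta$, where $\zeta:=z_h+[I;C]\theta$. The normal equations read $\mathbb E[R_h(\tilde\pi_h^*)\zeta^\top]=0$. The cross term in $\mathbb E[R_h(\pi)^\top MR_h(\pi)]$ therefore vanishes for every $M>0$, and the minimum is attained at $\tilde\pi_h^*$. ∎
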